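# WALL-CLOCK ADVERSARIAL BEST ARM IDENTIFICATION, WITH AND WITHOUT CHECKPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study adversarial best arm identification on $P$ parallel workers, where every step of arm $i$ takes a fixed but unknown time $c_i$ and the learning curves are chosen in advance. The benchmark $T^*$ is the time needed to train each of the $n>P$ arms until its comparison with the best arm has settled. Given a bound $T\ge T^*$, an asynchronous scheduler that can pause runs for free finds the best arm in time $(\rho+2)T$, where $\rho=\sum_k\min\{1/P,\ c_k/(c_1+\dots+c_k)\}$ with the costs in increasing order. For every cost vector and every $P$, this overhead is optimal for error-free schedulers, up to an additive constant, as $T\to\infty$.

We then show that pausing is almost unnecessary. A randomized scheduler that can only start runs and stop them for good has error probability $\delta$ and expected time $O(\rho T\log(2/\delta))$. When $\rho\to\infty$ it attains the optimal $(1+o(1))\rho T$ with vanishing error, provided that $P\to\infty$ or the logarithm of the cost ratio is $o(\rho)$. For equal costs, $n\ge2P$ and large $T$, we determine the overhead of such stop-only schedulers up to constant factors at every error level $\delta\le 1/4$. It rises to $\Theta(\log^2(n/P))$ if no error is allowed, and to $\Theta(n/P)$ without randomization.

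## 1 INTRODUCTION

Multi-fidelity hyperparameter optimization (HPO) saves time by abandoning configurations (configs) that look poor early in training. Sequential Halving (SH) is the standard method (Karnin et al., 2013; Jamieson & Talwalkar, 2016). Ivkin et al. (2021) extended it to configs of unequal cost. They bounded its total spending in terms of the last times at which the learning curves cross that of the best config.

Deployed tuners differ from this model in two ways. First, they use many workers, and the user waits for wall-clock time. One slow config can then delay a whole rung, which is the motivation for the asynchronous algorithm ASHA (Li et al., 2020). Second, SH needs to pause and resume runs. Many training jobs offer no checkpoints, so the tuner can only let a run continue or end it permanently (Golovin et al., 2017; Klein et al., 2020). We know of no optimality guarantee, in the adversarial model, that covers either feature.

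This paper treats both. Section 2 identifies the optimal wall-clock overhead $\rho$ of error-free schedulers, up to an additive constant, for every cost vector and number of workers. It also shows that synchronous rungs can lose a factor of order $P$. Section 3 contains the main result: at any fixed positive error probability, a scheduler with no checkpoints and no prior knowledge of the costs has overhead $O(\rho)$. With many workers or moderately spread costs, it also approaches the optimal leading constant. Section 4 shows that both randomness and a small chance of error are needed for this. For equal costs and $n\ge 2P$, with $\lambda=\ln(n/P)$, the results are as follows.

| Scheduler | Optimal overhead |
|---|---|
| Pause and resume, no error | $\lambda+O(1)$ |
| Stop-only, error tending to $0$ slowly as $\lambda\to\infty$ | $(1+o(1))\lambda$ |
| Stop-only, error $\delta\le1/4$ | $\Theta\big(\lambda\min\{\lambda,\ \ln(2+\frac{\ln(1/\delta)}{P\lambda})\}\big)$ |
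| Stop-only, randomized, no error | $\Theta(\lambda^2)$ |
| Stop-only, deterministic | $\Theta(n/P)$ |

Overhead means worst-case expected time divided by a given bound $T$ on the benchmark. The upper bounds hold for every $T$, and the lower bounds hold as $T\to\infty$.

## 2 ASYNCHRONOUS COST-AWARE ELIMINATION

A scheduler has $n$ configs and $P<n$ identical workers. One step of config $i$ occupies a worker for $c_i>0$ time units, and a config can use only one worker at a time. Completing step $t$ reveals an estimate $\hat\mu_i(t)$. There is no limit on the number of steps. An adversary fixes all estimates in advance, subject to $\hat\mu_i(t)\to\mu_i$, where $\mu$ has a unique maximizer $i^*$. In this section a run may be paused at any moment, even within a step, and resumed on any worker for free.

We label the configs so that $c_1\le\dots\le c_n$, and write $C_k=c_1+\dots+c_k$ and $c(A)=\sum_{i\in A}c_i$. Our algorithms do not use this labeling, and learn $c_i$ by timing a step. Our lower bounds hold even when the costs are known. *Work* means busy time summed over the workers.

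**Definition 2.1.** *For $i\ne i^*$, let $m_i$ be the least positive integer such that $\hat\mu_i(t)<\hat\mu_{i^*}(t)$ for all $t\ge m_i$. Let $m_{i^*}=\max_{i\neq i^*}m_i$, and set*
$$T^*=\max\Big\{\max_i c_im_i,\ \frac1P\sum_i c_im_i\Big\}.$$
*A scheduler with input $T$ is $\delta$-correct if it returns $i^*$ with probability at least $1-\delta$ on every instance with $T^*\le T$.*

The numbers $m_i$ are those of Ivkin et al. (2021), whose benchmark is the case $P=1$. We use two classical scheduling facts. With pausing, jobs of length at most $a$ and total length $W$ fit in time $\max\{a,W/P\}$ (McNaughton, 1959). Without pausing, handing them to free workers in any order takes at most $a+W/P$ (Graham, 1966). By the first fact, $T^*$ is exactly the time needed to give each config $m_i$ steps.

**Definition 2.2.** *Let*
$$\rho=\sum_{k=1}^n\min\Big\{\frac1P,\frac{c_k}{C_k}\Big\},\qquad \kappa=1+\ln\frac{c_n}{c_1}.$$

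We have $c_k/C_k\ge1/k$, and $c_k/C_k\le\ln(C_k/C_{k-1})$ for $k\ge2$. Hence $\max\{1,\ln(n/P)\}\le\rho\le\ln(n/P)+\kappa$. We start with the lower bound.

**Observation 2.3.** *Fix $c$, $P$ and $\delta<1/2$. On some instance with $T^*\le T$, every $\delta$-correct scheduler has expected time at least $(1-2\delta)(\rho-1/P)T-O(1)$ as $T\to\infty$.*

*Proof.* Let $T\ge2C_n$ and $t_k=\lfloor (T-C_n)\min\{1/c_k,P/C_k\}\rfloor\ge1$. In the base instance $\hat\mu_i(t)=-i$ for all $t$. For $k\ge2$, instance $k$ differs only in that $\hat\mu_k(t)=0$ for $t\ge t_k$. There config $k$ is best, $m_i=t_k$ for $i\le k$, and $m_i=1$ for $i>k$. All these instances have $T^*\le T$.

The runs on the base instance and on instance $k$ agree unless config $k$ completes step $t_k$. Their correct answers differ, so this step is completed with probability at least $1-2\delta$ on the base instance. The expected time is therefore at least $(1-2\delta)\sum_{k\ge2}c_kt_k/P$. □

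Since $n>P$, we have $\rho-1/P\ge\rho/3$. So the lower bound is $\Omega(\rho T)$ whenever $\delta\le1/4$.

Our first algorithm discards a config only when it provably is not the best. Suppose that $j$ has completed step $t$. Let $U$ consist of the configs, including $j$, that have completed step $t$ with $\hat\mu_i(t)\ge\hat\mu_j(t)$. We call $j$ *refuted* if, for some such $t$,
$$|U|\ge2\quad\text{and}\quad (t+1)\max\Big\{\max_{i\in U}c_i,\ \frac{c(U)}P\Big\}>T.$$
If $j=i^*$ and $|U|\ge 2$, then every member of $U$ has $m_i\ge t+1$. Thus $i^*$ is never refuted when $T^*\le T$.

Let $R_i=\lfloor T/c_i\rfloor$, and let $p_i$ be the possibly fractional number of steps that $i$ has made. A config is *active* if it is not refuted and $p_i<R_i$. This status is updated at the end of each round.

> **Input:** bound $T$.
> 1. Round 1: run one step of every config.
> 2. For rounds $t=2,3,\dots$, while more than $P$ configs are active:
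>    - For each active $i$, let $r_i=c_i(\min\{t,R_i\}-p_i)$.
>    - Find $\tau>0$ with $\sum_{i\text{ active}}\min\{r_i,\tau\}=P\tau$.
>    - Within a period of length $\tau$, run each active $i$ for $\min\{r_i,\tau\}$ time units.
> 3. Give each active config a worker and run it to step $R_i$.
> 4. **Return** an unrefuted config, or any config if there is none.

**Algorithm 1:** Asynchronous Cost-Aware Elimination

A suitable $\tau$ exists because $\sum_i\min\{r_i,\tau\}/\tau$ is continuous, exceeds $P$ for small $\tau$, and tends to $0$. McNaughton's rule fits the round into this period with no idle worker. A round does not wait for slow configs, so the comparisons needed for refutation can arrive late. The next lemma shows that the total cost of the surviving configs still shrinks on time.

**Lemma 2.4.** *Assume $T\ge\max\{c_n,C_n/P\}$. Let $A_1=[n]$. For each round $t\ge2$, let $A_t$ be the set of configs that are active at its start and have $R_i\ge t$. Then $t\,c(A_t)\le PT$.*

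*Proof.* The case $t=1$ is the assumption. Let $t\ge2$ and $u=T/t$, so that $c_i\le u$ on $A_t$. Let $D$ be the set of members of $A_t$ with $p_i<t-1$ at the start of round $t$.

Suppose that $D$ is empty. The claim is trivial if $|A_t|\le1$. Otherwise, take the member of $A_t$ with the lowest estimate at step $t-1$. Its set $U$ contains $A_t$, and it is not refuted, which gives the claim.

Suppose that $D$ is not empty. Let $t_0$ be the last round before $t$ at whose end some $i_0\in D$ had $p_{i_0}=t_0$. Then $1\le t_0\le t-2$. Let $\Lambda$ be the total length of rounds $t_0+1,\dots,t-1$. Every member of $D$ missed its target in each of these rounds, and so ran throughout them. Applied to $i_0$, this gives $\Lambda<u(t-1-t_0)$. In the same period, each member of $A_t\setminus D$ advanced by at least $t-1-t_0$ steps. Counting work,
$$c(A_t\setminus D)\,(t-1-t_0)+|D|\Lambda\le P\Lambda .$$
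Hence $c(A_t\setminus D)\le(P-|D|)u$. Adding $c(D)\le|D|u$ finishes the proof. □

**Lemma 2.5.** *For every ordering $\pi$ of the configs,*
$$\sum_k\min\Big\{\frac1P,\frac{c_{\pi(k)}}{c_{\pi(1)}+\dots+c_{\pi(k)}}\Big\}\le\rho .$$

These two lemmas give the matching upper bound. The remaining proofs for this section are in Appendix B.

**Theorem 2.6.** *If $T\ge\max\{c_n,C_n/P\}$, Algorithm 1 ends within time $(\rho+2)T$. If $T\ge T^*$, it returns $i^*$.*

**Corollary 2.7.** *There is a deterministic pausing scheduler that knows neither the costs nor a bound on $T^*$, and recommends $i^*$ at all times after $4(\rho+2)T^*$.*

Asynchrony is necessary for these results. Call a scheduler *synchronous* if, as in SH, each rung brings a nested set of survivors to a common step, and ends before the next rung begins.

**Observation 2.8.** *Let $c_k=2^k$ and $P\ge2$, so that $\rho=n/P$. On some instance with $T^*\le T$, every deterministic $0$-correct synchronous scheduler needs time $(n-1)T/2-O(1)$ as $T\to\infty$.*

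## 3 BEST ARM IDENTIFICATION WITHOUT CHECKPOINTS

A scheduler is *stop-only* if it starts each config at most once, and a started config keeps its worker until it is stopped permanently. Our algorithm never leaves a started config idle, although our lower bounds allow this. The difficulty is that a config must be judged before its later rivals have been seen. Moreover, the ranking can change arbitrarily from step to step, and a stopped run reveals nothing about later steps.

**Theorem 3.1.** *Let $\delta,\epsilon\in(0,1)$. There are randomized stop-only schedulers, given $T$ but not the costs, with the following guarantees on every instance with $T^*\le T$.*

*(a) One is $\delta$-correct and has expected time at most $26\rho T\log_2(16/\delta)$.*

*(b) One is $\epsilon$-correct and has expected time at most $\big((1+\epsilon)\rho+O(\epsilon^{-10}\kappa)\big)T$. If $P\ge(20/\epsilon)^5$, its expected time is at most $\big((1+\epsilon)\rho+5\big)T$ for every cost vector.*

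By Observation 2.3, part (a) is optimal up to a constant factor for each fixed $\delta\le1/4$, even among pausing schedulers. Now suppose that $\rho\to\infty$, and that either $P\to\infty$ or $\kappa=o(\rho)$. Letting $\epsilon\to0$ slowly in part (b) gives vanishing error and expected time $(1+o(1))\rho T$, so checkpoints do not even improve the leading constant.

Both parts use Algorithm 2. It splits the configs into random *waves* of growing size. Each wave raises a *bar* $b(t)$ that later runs must clear at step $t$. Early waves have short time limits, so they learn only the beginning of the bar. That beginning makes the next wave cheap enough to be run further.

> **Input:** bound $T$, probabilities $q_1,\dots,q_S$, time limits $\beta_s\in(0,1]$, quotas $w_s(t)$ for $s<S$.
> 1. Place each config independently in wave $s$ with probability $q_s$. Set $b(t)=-\infty$ for all $t$.
> 2. For $s=1,\dots,S$:
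>    - Hand the configs of wave $s$ to free workers. Abort a first step that is unfinished after time $\beta_sT$.
>    - Stop config $i$ after step $t$ if $\hat\mu_i(t)\le b(t)$ or $c_i(t+1)>\beta_sT$.
>    - Wait for the wave to end. If $s<S$, then for each $t$ find the largest $y$ such that the configs of this wave that reported $\hat\mu_i(t)\ge y$ have total cost above $w_s(t)$. If there is one, set $b(t)=\max\{b(t),y\}$.
> 3. Call $i$ a *finalist* if it completed $R_i=\lfloor T/c_i\rfloor$ steps.
> 4. **Return** the finalist $i$ that is strictly ahead of every other finalist $j$ at step $\min\{R_i,R_j\}$, or any config if there is none.

**Algorithm 2:** Stop-Only Elimination in Waves

We assume $T^*\le T$ for the rest of this section.

**Definition 3.2.** *A wave $s<S$ overflows if, for some $t$, its configs $i\neq i^*$ with $m_i>t$ and $c_it\le\beta_sT$ have total cost above $w_s(t)$.*

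**Lemma 3.3.** *If $i^*$ is in a wave with $\beta_s=1$ and no wave overflows, Algorithm 2 returns $i^*$.*

*Proof.* A config $i\ne i^*$ with $\hat\mu_i(t)\ge\hat\mu_{i^*}(t)$ has $m_i>t$. So a wave preceding that of $i^*$ can raise $b(t)$ to $\hat\mu_{i^*}(t)$ or higher only by overflowing. Hence $i^*$ is a finalist. For any other finalist $j$ we have $R_j\ge m_j$ and $R_{i^*}\ge m_{i^*}\ge m_j$, so $i^*$ wins their comparison. □

The running time rests on the next lemma, which requires no relation between the rankings at different steps.

**Lemma 3.4.** *For $s<S$, let $N_s(t)$ be the total cost of the configs in wave $s+1$ that have $c_it\le\beta_sT$ and take step $t+1$. Then*
$$\mathbb E\,N_s(t)\le\frac{q_{s+1}}{q_s}\Big(w_s(t)+\min\Big\{c_n,\frac{\beta_sT}t\Big\}\Big).$$

*Proof.* Condition on the membership of waves $1,\dots,s-1$. This fixes the bar used in wave $s$. Let $Z$ be the set of remaining configs that have $c_it\le\beta_sT$ and lie above this bar at all steps before $t$. The configs of wave $s$ that report step $t$ are exactly its members in $Z$. Every config counted in $N_s(t)$ is also in $Z$, because the bar only rises.

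Reveal the waves of the members of $Z$ in decreasing order of $\hat\mu_i(t)$. Halt as soon as the revealed members of wave $s$ have total cost above $w_s(t)$. Their total cost never exceeds $w_s(t)+\min\{c_n,\beta_sT/t\}$. If we halt at a config with estimate $y$, the new bar has $b(t)\ge y$. So every config counted in $N_s(t)$ is revealed.

Whether a config is revealed does not depend on its own wave. The expected revealed cost in wave $s+1$ is therefore $q_{s+1}/q_s$ times that in wave $s$. □

To sum this bound over the steps, let $F(v)=\sum_{i:c_i\le v}c_i$ and
$$\Phi=\sum_{t\ge1}\min\{PT/t,\ F(T/t)\}.$$
Let $u(t)$ be the largest cost that is at most $T/t$, or $0$ if there is none. The next two lemmas are proved in Appendix C.

**Lemma 3.5.** *We have $\Phi\le2\rho PT$, $\ \Phi\le(\rho+\kappa)PT$, $\ (1-1/P)\Phi\le\rho PT$, and $\sum_{t\ge1}u(t)\le\kappa T$.*

**Lemma 3.6.** *Let $w_s(t)=\alpha_sPT/t$ and $Q_s=q_1+\dots+q_s$.*

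*(i) A wave with $\alpha_s=1$ never overflows. For any $\eta>0$, the probability that some wave with $Q_s\le\eta\alpha_s$ overflows is at most $\eta$.*

*(ii) Suppose that $q_{s+1}=2q_s$, $\beta_{s+1}\le2\beta_s$, $q_s\le\alpha_s$ and $\beta_s\le\alpha_sP$. Then the expected work of wave $s+1$, excluding first steps, is at most $12\alpha_s\Phi$.*

*Proof of Theorem 3.1.* Let $W$ be the total work excluding first steps. First steps need work at most $C_n\le PT$, and a run in wave $s$ lasts at most $\beta_sT$. By Graham's bound,
$$\mathbb E[\text{time}]\le T+T\sum_s\beta_s+\frac{\mathbb EW}P. \tag{1}$$

(a) Take $S=\lceil\log_2n\rceil+1$ and
$$q_s=\frac{2^{s-1}}{2^S-1},\qquad \alpha_s=\beta_s=\min\Big\{1,\frac{2^{s-S+1}}\delta\Big\},\qquad w_s(t)=\frac{\alpha_sPT}t.$$
Since $Q_s\le2^{s-S}$, every wave with $\alpha_s<1$ has $Q_s\le\delta\alpha_s/2$. So $i^*$ falls in such a wave with probability at most $\delta/2$. By Lemma 3.6(i), an overflow also has probability at most $\delta/2$. Lemma 3.3 gives $\delta$-correctness.

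Wave 1 has expected size at most $1$, and hence expected work at most $T$. Lemma 3.6(ii) covers the other waves. Also $\sum_s\alpha_s\le\log_2(16/\delta)$. By (1) and Lemma 3.5, the expected time is at most $2T+(1+24\rho)T\log_2(16/\delta)$. The claim follows because $\rho\ge1$.

(b) Let $\gamma=\epsilon/20$, $\beta=\min\{1,\gamma^5P\}$ and $S=\lceil\log_2n\rceil+2$. For $s\le S-1$ put
$$z_s=2^{s-S+1},\qquad q_s=\gamma^2z_s,\qquad\beta_s=\beta z_s.$$
The last wave receives the remaining probability and has $\beta_S=1$. Use $w_s(t)=\alpha_sPT/t$, with $\alpha_s=\gamma z_s$ for $s\le S-2$ and the nearly tight value $\alpha_{S-1}=(1+\gamma)\gamma^2$.

*Correctness.* Config $i^*$ misses the last wave with probability at most $2\gamma^2$. For $s\le S-2$ we have $Q_s\le2\gamma\alpha_s$, so one of these waves overflows with probability at most $2\gamma$. If wave $S-1$ overflows, then
$$X=\sum_{i\text{ in wave }S-1}\min\{c_im_i,\beta T\}>(1+\gamma)\gamma^2PT.$$
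Here $\mathbb EX\le\gamma^2PT$ and $\operatorname{Var}X\le\gamma^2PT\cdot\beta T\le\gamma^7(PT)^2$. By Chebyshev's inequality this event has probability at most $\gamma$. The total error is at most $4\gamma\le\epsilon$.

*Time.* Wave 1 has expected work at most $T$. By Lemma 3.6(ii), waves $2,\dots,S-1$ contribute at most $12\gamma\Phi$ to $\mathbb EW$. For the last wave, Lemma 3.4 gives
$$\mathbb EN_{S-1}(t)\le(1+2\gamma)PT/t. \tag{2}$$
Also $N_{S-1}(t)\le F(T/t)$. So the steps $t+1$ taken in the last wave by configs with $c_it\le\beta T$ contribute at most $(1+2\gamma)\Phi$.

It remains to count the steps $t+1$ taken there by configs with $\beta T<c_it\le T$. There are none if $\beta=1$. Otherwise, for each $t$ their expected total cost is at most $4PT/(\beta t)$. If $\beta t\ge1$, this follows from (2), since they are counted in $N_{S-1}(\lfloor\beta t\rfloor)$. If $\beta t<1$, it follows from $C_n\le PT$. Such configs exist only when $T/t<u(t)/\beta$, so their expected total cost is at most $4Pu(t)/\beta^2$. By Lemma 3.5 these terms sum to at most $4\gamma^{-10}\kappa PT$.

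Since $\sum_s\beta_s\le3$, inequality (1) yields
$$\frac{\mathbb E[\text{time}]}T\le5+(1+14\gamma)\frac\Phi{PT}+4\gamma^{-10}\kappa\cdot\mathbf 1\{P<\gamma^{-5}\}.$$
The general claim follows from $\Phi\le(\rho+\kappa)PT$. For $P\ge\gamma^{-5}$, use $\Phi\le\rho PT/(1-\gamma^5)$. □

## 4 THE PRICE OF CERTAINTY

Algorithm 1 is deterministic and never errs. A stop-only scheduler must pay for either property. In this section all costs equal $1$, $n\ge2P$, and $\lambda=\ln(n/P)$. The proofs are in Appendix D.

**Observation 4.1.** *For $T\ge2n$, every deterministic $0$-correct stop-only scheduler needs time at least $\lfloor n/(2P)\rfloor\lfloor(T-n)/2\rfloor$ on some instance with $T^*\le T$.*

Running every config for $\lfloor T\rfloor$ steps takes at most $(n/P+1)T$. So in the worst case, deterministic early stopping saves only a constant factor over exhaustive search. For randomized schedulers we determine the whole trade-off between time and error.

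**Theorem 4.2.** *Let all costs equal $1$, $n\ge2P$ and $0\le\delta\le1/4$. Put $L=\ln(1/\delta)$, with $L=\infty$ if $\delta=0$, and*
$$\Psi=\lambda\min\Big\{\lambda,\ \ln\Big(2+\frac L{P\lambda}\Big)\Big\}.$$
*With suitable parameters, Algorithm 2 is $\delta$-correct and has expected time $O(\Psi T)$ whenever $T^*\le T$. For all sufficiently large $T$, every $\delta$-correct stop-only scheduler has expected time $\Omega(\Psi T)$ on some instance with $T^*\le T$. The implied constants are universal.*

In particular, an error probability as small as $(P/n)^P$ costs only a constant factor, while removing the error entirely squares the overhead. The reason is that the leading configs of a small early sample might be the leading configs overall. This is very unlikely, but a scheduler that may not err must allow for it at each of the roughly $\lambda$ sample sizes.

## 5 CONCLUSION

For fixed step times and a large bound $T$, one explicit function $\rho$ of the costs and the number of workers governs the wall-clock time of adversarial best arm identification. Attaining it can require asynchrony. At a fixed positive error probability, attaining it within a constant factor requires neither checkpoints nor prior knowledge of the costs. Two questions about stop-only schedulers remain open: the exact leading constant when workers are few and costs are very widely spread, and the exact dependence on $\delta$ for unequal costs.

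## APPENDIX

## A RELATED WORK

**Cost-aware identification.** Jamieson & Talwalkar (2016) introduced the non-stochastic problem. Ivkin et al. (2021) added costs and the benchmark $\sum_ic_im_i$. Their bound on total spending is within a logarithmic factor of this benchmark, under a condition limiting the largest cost. Li & Cheung (2024) and Kanarios et al. (2024) study costs with stochastic rewards. All of these works query one arm at a time and may return to any arm. The elimination schedule behind $\rho$ is a weighted relative of Successive Rejects (Audibert et al., 2010). Observation 2.3 uses the familiar device of promoting one arm at a time, as in Carpentier & Locatelli (2016).

**Parallel schedulers.** ASHA (Li et al., 2020) promotes configs using the results available so far, without weighting them by cost. Koyamada et al. (2024) analyze SH with batched pulls. The rounds of Algorithm 1 share workers in the manner of the level algorithm of Muntz & Coffman (1970). The new ingredient is Lemma 2.4, which controls the effect of missing comparisons.

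**Stop-only schedulers.** The median rule (Golovin et al., 2017) and the stopping variant of asynchronous SH (Klein et al., 2020) compare a run with earlier runs, as Algorithm 2 does. Streeter (2019) computes optimal stopping policies when the distribution of curves is available. The closest theory concerns single-pass streaming bandits. Assadi & Wang (2020; 2022) show that very little memory can suffice there, and that instance-sensitive guarantees depend on assumptions such as random arrival order and knowledge of the gaps. Their algorithms use independent samples with known concentration, which adversarial curves do not provide. Learning thresholds from doubling random samples is a known idea in online allocation (Agrawal et al., 2014). The revealing argument in Lemma 3.4 follows the sampling lemma of Karger et al. (1995). We combine these ideas with growing time limits, which keep the early samples affordable.

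## B PROOFS FOR PAUSING SCHEDULERS

**Proof of Lemma 2.5.** Write $f(x)=\min\{1/P,x\}$. Consider adjacent costs $a\le b$, preceded by total cost $A$, and let $\Sigma=A+a+b$. It suffices to show that placing $a$ first does not decrease the sum:
$$f\Big(\frac a{A+a}\Big)+f\Big(\frac b\Sigma\Big)\ \ge\ f\Big(\frac b{A+b}\Big)+f\Big(\frac a\Sigma\Big).$$
Both terms on the left are at least $f(a/\Sigma)$, so the inequality holds if either equals $1/P$. Otherwise the left side minus the right side is at least
$$\frac a{A+a}+\frac b\Sigma-\frac b{A+b}-\frac a\Sigma=\frac{ab}\Sigma\Big(\frac1{A+a}-\frac1{A+b}\Big)\ge0.\qquad\square$$

**Proof of Theorem 2.6.** In every round $t\ge 2$ some config reaches its target, since more than $P$ are active. Once $t\ge\max_iR_i$, each round therefore deactivates a config, so the loop ends.

The sets $A_t$ are nested. Let $t_i$ be the last round with $i\in A_{t_i}$. Before line 3, config $i$ makes at most $t_i$ steps, and $c_it_i\le T$. Let $\pi$ order the configs by decreasing $t_i$. The first $k$ of them lie in $A_{t_{\pi(k)}}$, so Lemma 2.4 gives
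$$c_{\pi(k)}t_{\pi(k)}\le PT\min\Big\{\frac1P,\frac{c_{\pi(k)}}{c_{\pi(1)}+\dots+c_{\pi(k)}}\Big\}.$$
By Lemma 2.5, the work before line 3 is at most $\rho PT$. Round 1 takes at most $c_n\le T$ more than its work divided by $P$. Later rounds leave no worker idle, and line 3 takes at most $T$. The total time is at most $(\rho+2)T$.

Now let $T^*\le T$. Then $i^*$ is never refuted, so it reaches step $R_{i^*}$. Suppose that $j\ne i^*$ ends unrefuted, and hence reaches step $R_j$. At $t=\min\{R_j,R_{i^*}\}\ge m_j$ we have $\hat\mu_{i^*}(t)>\hat\mu_j(t)$ and $(t+1)\max\{c_j,c_{i^*}\}>T$. This refutes $j$, a contradiction. □

**Proof of Corollary 2.7.** Round 1 does not use $T$, and it reveals $T_0=\max\{c_n,C_n/P\}\le T^*$. Run Algorithm 1 with $T=T_0,2T_0,4T_0,\dots$, replacing work already done by idle time of the same length. Recommend the output of the last completed run. All runs with $T\ge T^*$ are correct. The first of them has $T<2T^*$, and so ends by time $4(\rho+2)T^*$. □

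**Proof of Observation 2.8.** Here $C_k<2c_k\le Pc_k$. So $\rho=n/P$, and in Observation 2.3 we have $t_k=\lfloor(T-C_n)/c_k\rfloor$. On the base instance, each config $k\ge2$ must complete step $t_k$. In any rung, the most expensive survivor accounts for at least half of the work, and it uses one worker at a time. The total time is therefore at least $\frac12\sum_{k\ge2}c_kt_k$. □

## C PROOFS FOR STOP-ONLY SCHEDULERS

**Proof of Lemma 3.5.** For real $t>0$ let $\varphi(t)=\min\{PT/t,F(T/t)\}$ and
$$G(t)=\sum_kc_k\,\mathbf 1\{c_k\le T/t,\ C_k\le PT/t\}.$$
Then $\int_0^\infty G=\rho PT$. Both $\varphi$ and $u$ are non-increasing, so their sums over $t\ge1$ are at most their integrals over $(0,\infty)$. We have $u(t)\le\min\{c_n,T/t\}$, and $u(t)=0$ for $t>T/c_1$. Hence $\int u\le\kappa T$.

The configs counted in $G(t)$ form a prefix. Either this prefix contains all configs of cost at most $T/t$, or the first omitted config $k$ has $c_k\le u(t)$ and $C_k>PT/t$. In the first case $G(t)\ge\varphi(t)$. In the second, $G(t)>PT/t-u(t)\ge(P-1)T/t$. In both cases $\varphi\le G+u$ and $(1-1/P)\varphi\le G$.

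Similarly, either $G(t/2)$ counts all configs of cost at most $T/t$, or $G(t/2)>2PT/t-T/t\ge PT/t$. So $\varphi(t)\le G(t/2)$. Integrating these three inequalities proves the lemma. □

**Proof of Lemma 3.6.** (i) If wave $s$ overflows, then $\sum_{i\text{ in wave }s}c_im_i>\alpha_sPT$. This is impossible when $\alpha_s=1$. Define
$$M_s=\frac1{Q_s}\sum_{i\text{ in waves }1,\dots,s}c_im_i .$$
Given the membership of all waves after $s$, each other config lies in a wave before $s$ with probability $Q_{s-1}/Q_s$. So $M_S,M_{S-1},\dots,M_1$ is a nonnegative martingale, and $M_S\le PT$. An overflow of a wave with $Q_s\le\eta\alpha_s$ forces $M_s>PT/\eta$. By Doob's maximal inequality, this happens for some $s$ with probability at most $\eta$.

(ii) Fix a step $t'\ge2$ and let $t=\lfloor t'/2\rfloor\ge t'/3$. A config that takes step $t'$ in wave $s+1$ has $c_it'\le2\beta_sT$. It therefore has $c_it\le\beta_sT$ and takes step $t+1$, so it is counted in $N_s(t)$. By Lemma 3.4, the expected cost of these configs is at most $4\alpha_sPT/t\le12\alpha_sPT/t'$. It is also at most $q_{s+1}F(T/t')\le2\alpha_sF(T/t')$. Take the smaller bound and sum over $t'$. □

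## D PROOFS FOR THE PRICE OF CERTAINTY

For the lower bounds we may assume that every config is eventually started. When the scheduler answers, we regard it as stopping all runs, and then starting and instantly stopping each remaining config. At the moment of the $J$-th start, at most $P-1$ earlier configs have not been stopped.

**Proof of Observation 4.1.** Give the $j$-th config to be started the constant estimate $j$. As the scheduler is deterministic, this defines a fixed instance, and all its $m_i$ equal $1$. Let $t=\lfloor(T-n)/2\rfloor$, and let $J\le n$ be a multiple of $2P$. At the $J$-th start, at least $P$ of the configs in positions $J-2P+1,\dots,J-1$ have been stopped.

Suppose that one of these stopped configs, $j$, completed fewer than $t$ steps. Form a second instance by giving all configs after position $J$ the constant estimate $0$. Form a third by also raising the estimates of $j$ to $n+1$ from step $t$ on. In the third instance at most $2P$ configs have $m_i=t$, and the rest have $m_i=1$. So both new instances have $T^*\le T$. The scheduler behaves identically on them, but their best configs differ, a contradiction.

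Each block of $2P$ positions therefore needs work at least $Pt$. □

**Proof of Theorem 4.2, upper bound.** Take $S=\lceil\log_2(n/P)\rceil+1=\Theta(\lambda)$, $q_s=2^{s-1}/(2^S-1)$ and $\beta_s=1$. For $s<S$ write $h=S-s$, so that $q_s\le2^{-h}$. Say that $t$ has *level* $j\ge0$ if $T/2^{j+1}<t\le T/2^j$, and let $r_j=2^{j+1}P$. For such $t$ use the quota
$$w_s(t)=a_{h,j}r_j,\qquad a_{h,j}=\min\Big\{1,\ 3\cdot2^{-h/2}+\frac{3(L+h+j+1)}{h\,r_j}\Big\}.$$

*Correctness.* The set $D_j=\{i\neq i^*:m_i>T/2^{j+1}\}$ has at most $r_j$ members. An overflow at level $j$ requires more than $w=a_{h,j}r_j$ of them to lie in wave $s$. This is impossible if $a_{h,j}=1$. Otherwise, by the Chernoff bound, it has probability at most
$$\big(e\,r_j2^{-h}/w\big)^w\le2^{-hw/2}\le e^{-(L+h+j+1)}.$$
These bounds sum to at most $\delta$ over $h\ge1$ and $j\ge0$. Lemma 3.3 applies.

*Time.* Wave 1 has expected size at most $P$, and hence expected work at most $PT$. The steps $t+1$ with $1\le t\le T/2^S$ need work at most $nT/2^S\le PT$ in total. For a level $j<S$, Lemma 3.4 bounds the expected work on the corresponding steps $t+1$ of wave $s+1$ by
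$$\frac T{2^j}\cdot2(a_{h,j}r_j+1)=4a_{h,j}PT+2^{1-j}T.$$
By (1), the expected time is $O\big(S+\sum_{h,j<S}a_{h,j}\big)T$.

This sum is at most $S^2$. For a second bound, note that the terms of $a_{h,j}$ not involving $L$ contribute $O(S)$. The remainder is at most
$$\sum_{h=1}^{S-1}\sum_{j\ge0}\min\Big\{1,\frac{3L}{h2^{j+1}P}\Big\}=O\Big(\sum_{h=1}^{S}\ln\Big(2+\frac L{hP}\Big)\Big)=O\Big(S\ln\Big(2+\frac L{SP}\Big)\Big).$$
The last step uses $\ln(2+\frac L{hP})\le\ln(2+\frac L{SP})+\ln\frac Sh$ and $\sum_{h\le S}\ln\frac Sh\le S$. The expected time is thus $O(\Psi T)$. □

**Proof of Theorem 4.2, lower bound.** Let
$$r=\Big\lfloor\min\Big\{\sqrt{nP},\ \frac L{2(\lambda+4)}\Big\}\Big\rfloor .$$
If $r/P$ is below a large universal constant, then $\Psi=O(\lambda)$ and Observation 2.3 suffices. Assume otherwise, so that $\Psi=O(\lambda\ln(r/P))$. Let $T\ge2n$, and put $t_\sigma=\lfloor P(T-n)/\sigma\rfloor$ for $P<\sigma\le r$.

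In the base instance, assign ranks $1,\dots,n$ to the configs uniformly at random, and give rank $k$ the constant estimate $-k$. The scheduler knows nothing about unstarted configs, so the ranks in order of starting form a uniform permutation.

Fix a power of two $J\in[r,n]$. Let $Y$ be the set of the $r$ best ranks among the first $J$ configs started. Call $\sigma\in(P,r]$ *short* if, by the $J$-th start, the config with the $\sigma$-th best rank in $Y$ has been stopped with fewer than $t_\sigma$ completed steps.

We claim that for each fixed $r$-set $Y_0$ and each $\sigma$,
$$\mathbb P[Y=Y_0\text{ and }\sigma\text{ is short}]\le2\delta. \tag{3}$$
Form instance $I$ by giving the constant estimate $-n-1$ to every rank $k<\max Y_0$ outside $Y_0$. Form $I'$ from $I$ by raising the estimates of the $\sigma$-th best rank in $Y_0$ to $0$ from step $t_\sigma$ on. In $I'$, there are $\sigma$ configs with $m_i=t_\sigma$, and the rest have $m_i=1$. So both instances have $T^*\le T$, and their best configs differ.

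Run the scheduler on the three instances with the same ranks and the same internal randomness. On the event in (3), none of the first $J$ configs was altered in $I$. The run on $I$ then agrees with the base run up to the $J$-th start, so it stops the short config before step $t_\sigma$ is completed. Hence the runs on $I$ and $I'$ are identical, and one of them errs. This proves (3).

Since $\mathbb E\max Y=r(n+1)/(J+1)\le rn/J$, we have $\max Y\le4rn/J$ with probability at least $3/4$. At most $(4en/J)^r$ sets $Y_0$ satisfy this inequality. Using $J\ge P$, $2r\le2^r$ and $L\ge2(\lambda+4)r\ge8$, we get
$$2\delta r(4en/J)^r\le\delta e^{(\lambda+4)r}\le e^{-L/2}\le1/20.$$
So with probability at least $7/10$, no $\sigma$ is short.

The $\sigma$-th best of the first $J$ configs is started in a position in $(J/2,J]$ with probability $1/2$. With probability at least $1/5$, this holds and no index is short. At most $P$ configs are unstopped at the $J$-th start, and each $t_\sigma\le T$. The expected work on positions $(J/2,J]$ is therefore at least
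$$\frac15\sum_{\sigma=P+1}^rt_\sigma-PT=\Omega\big(PT\ln(r/P)\big).$$

Since $r\le\sqrt{nP}$, there are $\Omega(\lambda)$ choices of $J$, and their ranges of positions are disjoint. Summing over $J$ and dividing by $P$ gives expected time $\Omega(\Psi T)$ over the random ranks, and hence for some fixed assignment of ranks. □
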